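# Three regimes of chattering in relaxed optimal control of semilinear heat equations

Claude

*Autonomous unpublished manuscript*

We study relaxed controls of a semilinear heat equation with smooth data, a compact nonconvex control set and integral state constraints. Near a point where exactly two control values compete in the minimum principle, the structure of the control is governed by the product $\kappa$ of the derivatives of the switching function with respect to the state and the adjoint state. If $\kappa<0$, for suitably chosen multipliers, an optimal relaxed control is classical. If $\kappa>0$, the weights of every extremal control have bounded variation in space. If $\kappa$ vanishes on the switching surface and a strict Kelley condition holds, the chattering set is open up to a null set. In this last case, at every point of its lateral boundary where the weights do not tend to 0 or 1, both pure control values accumulate and the variation in space is infinite. No regularity of this boundary is assumed.

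**Keywords:** Optimal control, semilinear parabolic systems, relaxed controls, singular controls, bounded variation, Fuller phenomenon

## 1. Introduction

Nonconvex optimal control problems are normally solved in the class of relaxed controls, whose values are probability measures (see Warga, 1972; Roubíček, 1997). For semilinear parabolic systems, Chryssoverghi, Coletsos and Kokkinis (1999) compute such controls by a discrete relaxed method. Under suitable assumptions, its accumulation points are Pontryagin extremals and can be simulated by piecewise constant classical controls. These limits are taken in the weak star sense, and the theory does not describe the object being approximated. One would like to know where an optimal control really *chatters*, i.e. mixes several control values, and whether the mixing weights are piecewise regular.

For ordinary differential equations, such questions are answered by the conditions of Kelley et al. (1967), the junction theorems of McDanell and Powers (1971), and the theory of accumulating switchings (see Fuller, 1961; Zelikin and Borisov, 1994). For distributed controls, the structure of the solution is usually assumed, through source and measure conditions (see von Daniels, 2017). The closest results known to us are the following. Mazari et al. (2022) and Mazari (2023) prove the bang-bang property for classes of bilinear problems with monotone costs, and Ferreri et al. (2026) study the free boundary in elliptic problems of this unstable type. Neubert (2003) found accumulating switchings in a stationary one-dimensional harvesting model. Christof (2025) constructs a parabolic boundary control problem with infinitely many switching times.

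In this paper we consider the problem of Chryssoverghi et al. (1999) with the Laplacian as principal part and smooth data, in any dimension. The control may enter the equation and the functionals nonlinearly. Let $\varphi$ be the difference of the values of the Hamiltonian at two competing control values, and let $\kappa:=\varphi_y\varphi_z$, where $y$ is the state and $z$ the adjoint state. We obtain the following local classification.

(i) If $\kappa<0$, for suitably chosen multipliers, an optimal control does not chatter. This follows from a necessary condition which holds for every compact control set (Theorem 3.1).

(ii) If $\kappa>0$, chattering is possible, but the weights of every extremal have bounded variation in space (Theorem 4.1).

(iii) If $\varphi_y$ vanishes on the switching surface and a strict Kelley condition holds, the chattering set is essentially open and the weights are smooth in it. The Fuller phenomenon then occurs at *every* lateral junction point where the weights stay away from 0 and 1: both pure values accumulate there, and the variation in space is infinite (Theorem 5.1).

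The main results are (ii) and (iii). Case (iii) contains the heat equation with an on-off control and a quadratic tracking cost. For this problem we show that a small nonzero constant target already produces an optimal control of infinite variation.

Part (i) extends the results of Mazari et al. and, like them, uses variations at small scales. We also borrow the $L^1$ estimate for monotone equations (see Brezis and Strauss, 1973; Brezis and Kinderlehrer, 1974) and the energy method for dead cores (see Bernis, 1986). The optimality system is forward-backward, so the $L^1$ estimate cannot be applied to it directly. In case (ii), a hidden monotonicity lets us apply it on each time slice. In case (iii), we apply it along time lines and conclude by a blow-up argument.

## 2. The continuous optimal control problem

Let $\Omega\subset\mathbf R^d$ be a bounded connected open set with Lipschitz boundary, $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We write $X=(x,t)$. The operators $\nabla$ and $\Delta$ act on $x$, and
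$$L:=\partial_t-\Delta,\qquad L^*:=-\partial_t-\Delta .$$
We denote by $\Gamma$ the heat kernel, extended by zero for $t\le0$. Density points are understood with respect to the cylinders
$$Q_\rho(X):=\{(x',t'):|x'-x|<\rho,\ |t'-t|<\rho^2\}.$$

Let $U\subset\mathbf R^{d'}$ be compact, and let $R$ be the set of weakly measurable maps from $Q$ to the probability measures on $U$. A control is *classical* if its values are Dirac measures. A measure in place of the argument $u$ means integration with respect to $u$. The state $y$ of $r\in R$ solves
$$Ly=f(X,y,r)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y^0,$$
and we set
$$J_m(r):=\int_Qg_m(X,y,r)\,dX,\qquad 0\le m\le q.$$
The relaxed problem is to minimize $J_0$ on $R$ subject to $J_m=0$ for $1\le m\le p$ and $J_m\le0$ for $p<m\le q$.

We suppose that $f$ and the $g_m$ are $C^\infty$ in $(X,y)$, with all these derivatives continuous on $\overline Q\times\mathbf R\times U$, that $f_y$ is bounded, and that $y^0\in L^\infty(\Omega)$. The states are then uniformly bounded. An optimal control exists as soon as an admissible one does (Chryssoverghi et al., 1999, Theorem 2.1).

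For an admissible $r$, let $\Lambda$ be the compact set of $\lambda\in\mathbf R^{q+1}$ such that $|\lambda|=1$, $\lambda_0\ge0$, and $\lambda_m\ge0$, $\lambda_mJ_m(r)=0$ for $m>p$. Given $\lambda\in\Lambda$, define the Hamiltonian and the adjoint state by
$$H(X,y,z,u):=zf(X,y,u)+\sum_{m=0}^q\lambda_mg_m(X,y,u),$$
$$L^*z=H_y(X,y,z,r)\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(\cdot,T)=0 .$$
The control $r$ is *extremal*, with multiplier $\lambda$, if for a.e. $X$ the measure $r(X)$ is concentrated on the minimizers of $H(X,y(X),z(X),\cdot)$. By the remark following Theorem 2.2 of the paper just cited, this is equivalent to the following condition on the directional derivatives:
$$\sum_m\lambda_mDJ_m(r,r'-r)\ge0\quad\text{for every }r'\in R. \tag{1}$$

Let $\mathcal W$ be the class of functions $F$ such that $F,\nabla F,\nabla^2F,F_t\in L^\nu_{loc}$ for every $\nu<\infty$. We use the following standard facts (see Ladyzhenskaya et al., 1968).

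- If $F\in L^2_{loc}$, and $LF$ or $L^*F$ lies in every $L^\nu_{loc}$, then $F\in\mathcal W$, with interior estimates. In particular $y,z\in\mathcal W$.
- If $F\in\mathcal W$, then $F$ and $\nabla F$ are continuous, and $\nabla F,\nabla^2F,F_t$ vanish a.e. on $\{F=0\}$.
- Smooth functions of $X$ and of elements of $\mathcal W$ belong to $\mathcal W$.

**Definition.** Let $r$ be extremal. A point $X_0\in Q$ is a *two-phase point* if, on a neighbourhood of $P_0:=(X_0,y(X_0),z(X_0))$, there are smooth functions $h_0,h_1$ and continuous $U$-valued functions $u_0,u_1$ of $(X,y,z)$ such that:

(a) at $u=u_i$ we have $H=h_i$, $H_y=\partial_yh_i$ and $f=\partial_zh_i$;

(b) every minimizer of $H$ over $U$ is $u_0$ or $u_1$;

(c) the *switching function* $\varphi:=h_1-h_0$ satisfies $\varphi(P_0)=0$ and $\varphi_z(P_0)\ne0$.

The *coupling* is $\kappa:=\varphi_y\varphi_z$. It does not depend on the numbering of $u_0,u_1$.

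Suppose that $H$ has exactly two minimizers at $P_0$, with different values of $f$. Then $X_0$ is a two-phase point if $U$ is finite. By the implicit function theorem, the same holds if the data are smooth in $u$ and both minimizers are interior and nondegenerate. Problems which are affine in a control ranging over an interval are also included. They coincide with the relaxed problems in which $U$ consists of the two endpoints, and chattering then means that the control is singular.

Near a two-phase point, $r=(1-\alpha)\delta_{u_0}+\alpha\delta_{u_1}$ is a Gamkrelidze control with a measurable *weight* $\alpha$. Set $\Phi(X):=\varphi(X,y(X),z(X))$. Then, almost everywhere,
$$Ly=\partial_zh_0+\alpha\varphi_z,\qquad L^*z=\partial_yh_0+\alpha\varphi_y, \tag{2}$$
$$0\le\alpha\le1,\qquad\alpha=0\ \text{ where }\Phi>0,\qquad\alpha=1\ \text{ where }\Phi<0. \tag{3}$$
The *chattering set* is $\{0<\alpha<1\}$. We say that $\alpha$ has *bounded variation in $x$* on an open subset of $Q$ if $\nabla\alpha$ is a finite measure there.

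**LEMMA 2.1** *($L^1$ estimate) On an open subset of $\mathbf R^n$, let $w$ have second derivatives in $L^1_{loc}$ and satisfy $-\Delta w+B=F$, with $F\in L^1_{loc}$ and $Bw\ge0$. Then, for every test function $\eta\ge0$,*
$$\int\eta|B|\le\int\eta|F|+\int|w|\,|\Delta\eta| .$$

**Proof:** On $\{w\neq0\}$ we have $|B|=(F+\Delta w)\operatorname{sign}w$, and Kato's inequality gives $\int\eta\,\Delta w\operatorname{sign}w\le\int|w|\Delta\eta$. On $\{w=0\}$ we have $\Delta w=0$, hence $B=F$, almost everywhere. ■

## 3. Negative coupling: absence of chattering

Let $r$ be optimal. Let $S$ be the linear space of measure-valued maps $\sigma$ such that $r\pm\varepsilon\sigma\in R$ for some $\varepsilon>0$. For $\sigma\in S$, let $Y_\sigma$ solve
$$LY_\sigma-f_y(X,y,r)Y_\sigma=f(X,y,\sigma)$$
with zero initial and boundary data. Differentiating the state equation twice and using the adjoint equation, we find that the second derivative of $\sum\lambda_mJ_m$ at $r$ in the direction $\sigma$ is
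$$\mathcal Q_\lambda(\sigma)=\int_Q\big[H_{yy}(X,y,z,r)Y_\sigma^2+2H_y(X,y,z,\sigma)Y_\sigma\big]\,dX .$$
The next lemma is a version of the finite index condition (see Arutyunov, 2000).

**LEMMA 3.1** *There is $\lambda\in\Lambda$ such that (1) holds and $\mathcal Q_\lambda$ is not negative definite on any $(q+1)$-dimensional subspace of $S$.*

**Proof:** The requirements are closed conditions on $\lambda$, and $\Lambda$ is compact. It is therefore enough to meet them for finitely many $r_i\in R$ and on the span of finitely many $\sigma_j\in S$. On a small compact set $\{a_i\ge0,\ |a|\le\varepsilon,\ |b|\le\varepsilon\}$, define
$$F_m(a,b):=J_m\Big(\big(1-\textstyle\sum a_i\big)\big(r+\sum b_j\sigma_j\big)+\sum a_ir_i\Big).$$
These functions are smooth, by the implicit function theorem in $L^\infty(Q)$. Let $(a^N,b^N)$ minimize
$$F_0+|a|^4+|b|^4+N\sum_{1\le m\le p}F_m^2+N\sum_{m>p}\max(0,F_m)^3 .$$
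Since $r$ is optimal, $(a^N,b^N)\to0$ as $N\to\infty$. Let $\lambda^N$ be the unit vector proportional to the vector with components $1$, $2NF_m$ for $1\le m\le p$, and $3N\max(0,F_m)^2$ for $m>p$, evaluated at $(a^N,b^N)$. Along a subsequence, $\lambda^N\to\lambda\in\Lambda$.

The derivatives of the penalized function with respect to the $a_i$ are nonnegative at $(a^N,b^N)$. In the limit this gives (1) for $r'=r_i$. Its Hessian with respect to $b$ is nonnegative as well. Hence $\sum\lambda_m^ND_b^2F_m\ge-o(1)$ on the common kernel of $D_bF_1,\dots,D_bF_q$, which has codimension at most $q$. The limit form $\mathcal Q_\lambda$ therefore cannot be negative definite on a subspace of dimension $q+1$. ■

**THEOREM 3.1** *Every optimal control $r$ is extremal with a multiplier for which the following statements hold.*

*i) For a.e. $X\in Q$ and all $u,u'$ in the support of $r(X)$,*
$$\big(f(u)-f(u')\big)\big(H_y(u)-H_y(u')\big)\ge0, \tag{4}$$
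*where the omitted arguments are $X,y(X),z(X)$.*

*ii) If $X_0$ is a two-phase point and $\kappa(P_0)<0$, then $r$ is classical near $X_0$.*

**Proof:** Take $\lambda$ from Lemma 3.1, and suppose that (4) fails on a set of positive measure. Using a countable base of $U$, we find $\varepsilon>0$, relatively open sets $V,V'\subset U$ and a set $E\subset Q$ of positive measure such that, for $X\in E$,
$$r(X)(V)\ge\varepsilon,\qquad r(X)(V')\ge\varepsilon,$$
$$f(u)-f(u')\ge\varepsilon,\qquad H_y(u)-H_y(u')\le-\varepsilon\qquad(u\in V,\ u'\in V').$$
Choose distinct density points $X_i=(x_i,t_i)\in Q$ of $E$, $0\le i\le q$, and set
$$\sigma_i:=1_{E\cap Q_\rho(X_i)}\left(\frac{r|_V}{r(V)}-\frac{r|_{V'}}{r(V')}\right)\in S,\qquad Y_i:=Y_{\sigma_i}.$$
On $E\cap Q_\rho(X_i)$ we have $\varepsilon\le f(\sigma_i)\le C$ and $-C\le H_y(\sigma_i)\le-\varepsilon$.

By the comparison principle, the Green function of $L-f_y(X,y,r)$ is nonnegative and at most $C\Gamma$. For small $\rho$, it is at least $c\rho^{-d}$ when the source lies in the first third, in time, of $Q_\rho(X_i)$ and the observation point lies in the last third. This follows by comparison with the Dirichlet heat kernel of the ball of radius $2\rho$. Thus $Y_i\ge0$, and $Y_i\ge c\rho^2$ in the last third, so that
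$$\int_QH_y(\sigma_i)Y_i\le-c\rho^{d+4}.$$

The upper bound on the Green function gives $Y_i\le C\rho^2$ and $\|Y_i(t)\|_{L^1}\le C\rho^{d+2}$. It also gives $Y_i=O(\rho^{d+2})$ at any fixed distance from $X_i$. Consequently
$$\int_QH_y(\sigma_j)Y_i=O(\rho^{2d+4})\qquad(j\ne i),$$
and, by dominated convergence,
$$\int_QY_i^2\le C\rho^{d+4}\int_0^T\rho^{-2}\|Y_i(t)\|_{L^\infty}\,dt=o(\rho^{d+4}).$$
For small $\rho$, the form $\mathcal Q_\lambda$ is thus negative definite on the span of $\sigma_0,\dots,\sigma_q$. This contradiction proves i).

Near a two-phase point, the left side of (4) for the pair $u_1,u_0$ equals $\kappa$. If $\kappa<0$, the support of $r(X)$ cannot contain both values, which proves ii). ■

## 4. Positive coupling: bounded variation

In this section $r$ is any extremal, and $X_0$ is a two-phase point with $\kappa(P_0)>0$. We number $u_0,u_1$ so that $\varphi_z>0$, and hence $\varphi_y>0$. Let $a$ and $b$ be the functions $\varphi_y$ and $\varphi_z$ evaluated at $(X,y(X),z(X))$. They belong to $\mathcal W$ and are bounded away from zero near $X_0$.

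**LEMMA 4.1** *The functions $\nabla y_t$ and $\nabla z_t$ are square integrable near $X_0$.*

**Proof:** For small $\tau$, write $F^\tau(x,t):=F(x,t+\tau)$ and $DF:=(F^\tau-F)/\tau$. By (3), $D\alpha\,D\Phi\le0$. We have
$$D\Phi=\tilde a\,Dy+\tilde b\,Dz+\tilde c,$$
where $\tilde a,\tilde b,\tilde c$ are the means of $\varphi_y,\varphi_z,\varphi_t$ over the segment from $(x,t,y,z)$ to $(x,t+\tau,y^\tau,z^\tau)$. These three functions are bounded in $\mathcal W$ uniformly in $\tau$, and $\tilde a,\tilde b\ge c>0$.

By (2), $\alpha=(Ly-\partial_zh_0)/b=(L^*z-\partial_yh_0)/a$. Since $Ly$ and $L^*z$ are bounded, it follows that
$$D\alpha=\frac{L(Dy)}{b^\tau}+R_1=\frac{L^*(Dz)}{a^\tau}+R_2 ,$$
where $R_1,R_2$, like $Dy$ and $Dz$, are bounded in every $L^\nu_{loc}$.

Let $\eta$ be a cutoff function supported near $X_0$, and set $m_1:=\eta^2\tilde a/b^\tau$, $m_2:=\eta^2\tilde b/a^\tau$. The integral $\int\eta^2\tilde c\,D\alpha$ is bounded, as we see by moving the difference quotient onto $\eta^2\tilde c$. Using the first expression for $D\alpha$ against $Dy$ and the second against $Dz$, we get
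$$0\ge\int\eta^2D\alpha\,D\Phi\ge\int m_1\,Dy\,L(Dy)+\int m_2\,Dz\,L^*(Dz)-C .$$
Integration by parts turns the last two integrals into
$$\int m_1|\nabla Dy|^2+\int m_2|\nabla Dz|^2+\frac12\int(Dy)^2L^*m_1+\frac12\int(Dz)^2Lm_2 .$$
The third and fourth terms are bounded, by Hölder's inequality. Since $m_1,m_2\ge c\eta^2$, the lemma follows as $\tau\to0$. ■

**THEOREM 4.1** *Let $r$ be extremal, and let $X_0$ be a two-phase point with $\kappa(P_0)>0$. Then $X_0$ has a neighbourhood $B\times I$ such that $\alpha(\cdot,t)\in BV(B)$ for a.e. $t\in I$ and*
$$\int_I\Big(\int_B|\nabla\alpha(\cdot,t)|\Big)^2dt<\infty .$$

**Proof:** By the chain rule, $\Delta\Phi=a\Delta y+b\Delta z+\Psi$, where $\Psi$ is a smooth function of $(X,y,z,\nabla y,\nabla z)$. Substituting (2), we obtain
$$-\Delta\Phi-2ab\,\alpha=-G,\qquad G:=a(y_t-\partial_zh_0)-b(z_t+\partial_yh_0)+\Psi .$$
By Lemma 4.1, $\nabla G\in L^2(B'\times I)$ for some neighbourhood $B'\times I$ of $X_0$.

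Now let $D$ be a difference quotient in a spatial direction, and let the superscript $+$ denote the corresponding shift. Then
$$-\Delta(D\Phi)-2ab\,D\alpha=2\alpha^+D(ab)-DG,\qquad -2ab\,D\alpha\,D\Phi\ge0 .$$
Let $B$ be a smaller ball, compactly contained in $B'$. For a.e. $t\in I$, Lemma 2.1 gives
$$\int_B|D\alpha(x,t)|\,dx\le C\big(1+\|\nabla G(\cdot,t)\|_{L^2(B')}\big),$$
uniformly in the step. The right side belongs to $L^2(I)$. ■

## 5. Zero coupling: the Fuller phenomenon

In this section $r$ is any extremal, and $X_0$ is a two-phase point satisfying

**(Z)** near $P_0$, $\varphi_y=0$ wherever $\varphi=0$; moreover, $\partial_y^2h_0(P_0)>0$.

The inequality is the strict Kelley condition for this case. The first requirement holds automatically when the control enters additively, i.e. when $f$ and the $g_m$ are sums of a function of $(X,y)$ and a function of $(X,u)$.

We number $u_0,u_1$ so that $\varphi_z>0$. By (Z), the switching surface $\{\varphi=0\}$ is locally a smooth graph $z=s(X)$, independent of $y$. In particular $\partial_y^2h_0=\partial_y^2h_1$ on it, so (Z) does not depend on the numbering. Define
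$$V(X,y):=\partial_yh_0(X,y,s(X))-L^*s(X),\qquad\zeta:=z-s,\qquad v:=V(X,y(X)).$$
Then $\zeta,v\in\mathcal W$, and $\zeta$ has the sign of $\Phi$. There are smooth functions $b_0,b_1$ of $(X,y,z)$ such that $\partial_yh_0-L^*s=V+b_0\zeta$ and $\varphi_y=b_1\zeta$. By (2) and the chain rule, on a neighbourhood $O$ of $X_0$,
$$L^*\zeta=v+(b_0+\alpha b_1)\zeta,\qquad Lv=k(\alpha-\alpha_*). \tag{5}$$
Here $k:=V_y\varphi_z>0$, and $\alpha_*$ is a smooth function of $(X,y,z,\nabla y)$, hence is continuous on $O$.

Almost everywhere on $\{\zeta=0\}$ we have $v=0$, hence $Lv=0$ and $\alpha=\alpha_*$. On any open set where $\alpha_*$ stays in a compact subinterval of $(0,1)$, there is therefore $\theta>0$ such that
$$Lv\le-\theta\ \text{ on }\{\zeta>0\},\qquad Lv\ge\theta\ \text{ on }\{\zeta<0\},\qquad Lv=0\ \text{ a.e. on }\{\zeta=0\}. \tag{6}$$

The first two lemmas concern arbitrary functions $\zeta,v\in\mathcal W$ satisfying
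$$L^*\zeta=v+b\zeta,\qquad|b|\le M. \tag{7}$$
For $\rho\le1$ and cylinders compactly contained in their domain, set
$$e(X,\rho):=\rho^{-4}\Big(\frac1{|Q_\rho|}\int_{Q_\rho(X)}\zeta^2\Big)^{1/2}.$$

**LEMMA 5.1** *(Dead core) Suppose that (7) holds and that $\zeta Lv\le-\theta|\zeta|$, with $\theta>0$.*

*i) There is $\varepsilon_0=\varepsilon_0(d,M,\theta)>0$ such that $e(X,\rho)\le\varepsilon_0$ implies $\zeta=0$ on $Q_{\rho/2}(X)$.*

*ii) Every density point of $\{\zeta=0\}$ is an interior point of this set.*

**Proof:** The scaling $\zeta\mapsto\rho^{-4}\zeta(\rho x,\rho^2t)$, $v\mapsto\rho^{-2}v(\rho x,\rho^2t)$ preserves the hypotheses. We may thus first take $X=0$ and $\rho=1$. Let $0\le\eta\le1$ be a cutoff function in $Q_1$, equal to 1 on $Q_{1/2}$. From $\int\eta^4\zeta Lv=\int vL^*(\eta^4\zeta)$ we get
$$\int\eta^4v^2+\theta\int\eta^4|\zeta|\le C\int_{Q_1}\eta^2|v|\big(\eta|\nabla\zeta|+|\zeta|\big).$$
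Multiplying (7) by $\eta^2\zeta$, we get
$$\int\eta^2|\nabla\zeta|^2\le\int\eta^2|v||\zeta|+C\int_{Q_1}\zeta^2 .$$
Young's inequality now gives
$$\int\eta^4v^2+\int\eta^2|\nabla\zeta|^2+\theta\int\eta^4|\zeta|\le C\int_{Q_1}\zeta^2, \tag{8}$$
with $C=C(d,M)$. This inequality is also valid for $\theta=0$.

Let $w:=\eta^4\zeta$ and $e:=e(0,1)$. By (8), $\|L^*w\|_2\le Ce$. Since $\|L^*w\|_2^2=\|w_t\|_2^2+\|\Delta w\|_2^2$, the norm of $w$ in $H^1(\mathbf R^{d+1})$ is at most $Ce$.

Let $\omega(X,\rho)$ be the fraction of $Q_\rho(X)$ on which $\zeta\ne0$. By (8) and the Cauchy-Schwarz inequality, $\|w\|_1\le Ce\min(e/\theta,\omega^{1/2})$. Nash's inequality in $\mathbf R^{d+1}$ states that
$$\|w\|_2\le C\|w\|_{H^1}^{1-\mu}\|w\|_1^\mu,\qquad\mu:=\frac2{d+3}.$$
After scaling back, we obtain
$$e(X,\rho/2)\le C\,e(X,\rho)\min\big(e(X,\rho)/\theta,\ \omega(X,\rho)^{1/2}\big)^\mu. \tag{9}$$

If $e(X,\rho)$ is small, so is $e(X',\rho/2)$ for every $X'\in Q_{\rho/2}(X)$. Iteration of (9) gives $e(X',2^{-j}\rho)\to0$, hence $\zeta(X')=0$. This proves i). At a density point of $\{\zeta=0\}$ we have $\omega(X,\rho)\to0$. Then (9) gives $e(X,2^{-j})\to0$, and i) applies. ■

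**LEMMA 5.2** *(Propagation of zeros) Suppose that (7) holds, with $\zeta\ge0$ and $Lv\le0$, on an open set containing $\overline B\times\{t_0\}$, where $B$ is an open ball with centre $x_0$. If $\zeta$ vanishes near $(x_0,t_0)$, then it vanishes on a neighbourhood of $B\times\{t_0\}$.*

**Proof:** Let $\varrho$ be the radius of $B$, and let $\psi:=\varrho^2-|x-x_0|^2-N(t-t_0)^2$. For large $N$, the ellipsoid $\{\psi\ge0\}$ lies in the domain, and $|\nabla\psi|\ge c>0$ at all its points where $\zeta\neq0$. For $\chi:=\max(\psi,0)^m$, $m\ge5$, we have on $\{\psi>0\}$
$$LL^*\chi-bL^*\chi\ge\psi^{m-4}\big(m^4|\nabla\psi|^4-Cm^3\big),$$
with $C$ independent of $m$. For large $m$, the right side is positive wherever $\zeta\ne0$ and $\psi>0$. On the other hand,
$$0\ge\int\chi Lv=\int(L^*\zeta-b\zeta)L^*\chi=\int\zeta\,(LL^*\chi-bL^*\chi).$$
Hence $\zeta=0$ on $\{\psi>0\}$. ■

We return to the solution of (5). Set
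$$\beta:=(b_0+\alpha b_1)\zeta=b_0\zeta+b_1\min(\zeta,0).$$
Then $\beta_t$ lies in every $L^\nu_{loc}$. Since $L^*\zeta_t=v_t+\beta_t$, it follows that $\zeta_t\in\mathcal W$. In particular $\zeta_t$ is continuous and $\zeta$ is locally Lipschitz.

For a shift $(\xi,\tau)\in\mathbf R^d\times\mathbf R$, write
$$\delta F:=F(x+\xi,t+\tau)-F(x,t),\qquad\rho:=|\xi|+|\tau|^{1/2}.$$

**LEMMA 5.3** *(Transfer of regularity from space to time) Suppose that $\alpha$ has bounded variation in $x$ on an open subset of $O$ on which $\tilde k:=k+b_1\zeta_t$ is positive. Then $\delta\alpha=O(\rho)$ in $L^1_{loc}$ on this set.*

**Proof:** *Step 1.* Call $F$ *tame* if, for every $\nu<\infty$, $F\in L^\nu_{loc}$ and $\delta F=O(\rho)$ in $L^\nu_{loc}$. Elements of $\mathcal W$ are tame. So are their gradients, by interpolation. Smooth functions of $(X,y,z,\nabla y)$ and products of tame functions are tame as well.

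We claim that $\zeta y_t$ and $\alpha\zeta y_t$ are tame. If $\delta\alpha\ne0$, the two values of $\zeta$ involved are neither both positive nor both negative. Hence $|\zeta\,\delta\alpha|\le|\delta\zeta|\le C\rho$. It follows that
$$L(\zeta\,\delta y)=\zeta\,\delta(\partial_zh_0+\alpha\varphi_z)+\delta y\,L\zeta-2\nabla\zeta\cdot\nabla\delta y$$
is $O(\rho)$ in every $L^\nu_{loc}$. By the interior estimate, so is $(\zeta\,\delta y)_t$, and therefore so are $\zeta\,\delta y_t$ and $\delta(\zeta y_t)$. Using the bound on $\zeta\,\delta\alpha$ once more, we see that $\alpha\zeta y_t$ and $\alpha\zeta$ are tame.

The time derivative of $\min(\zeta,0)$ is $\alpha\zeta_t$. The claim thus shows that
$$\beta_t=\alpha b_1\zeta_t+N_1,\qquad Lv+\beta_t=\tilde k\alpha+N_2, \tag{10}$$
with $N_1,N_2$ tame.

*Step 2.* Let $F\in\mathcal W$, and suppose that the spatial differences of $LF$ are $O(|\xi|)$ in $L^1_{loc}$. We show that the time differences of $\Delta F$ are $O(|\tau|^{1/2})$ in $L^1_{loc}$.

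Multiplication by a cutoff function only adds tame terms to $LF$. We may therefore suppose that $F$ has compact support and that $\nabla LF$ is a finite measure. Then $\Delta F=\sum_i\partial_i\Gamma*\partial_iLF$. The bounds $\|\nabla\Gamma(t)\|_1\le Ct^{-1/2}$ and $\|\partial_t\nabla\Gamma(t)\|_1\le Ct^{-3/2}$ give
$$\|\nabla\Gamma(\cdot,\cdot+\tau)-\nabla\Gamma\|_{L^1(\mathbf R^{d+1})}\le C|\tau|^{1/2},$$
which proves the assertion. It also holds with $L^*$ in place of $L$.

*Step 3.* Set $v_1:=\zeta_t+v/2\in\mathcal W$. From $L^*\zeta_t=v_t+\beta_t$ we obtain
$$L^*v_1=\beta_t+\tfrac12Lv,\qquad-\zeta_{tt}=Lv+\beta_t+\Delta\big(v_1+\tfrac12v\big).$$
By hypothesis, the spatial differences of $\alpha$ are $O(|\xi|)$ in $L^1_{loc}$. By (5) and (10), the same is true of $Lv$ and $L^*v_1$. Step 2 therefore applies to $v$ and $v_1$. For a shift in time, (10) now gives
$$-(\delta\zeta)_{tt}-\tilde k\,\delta\alpha=O(|\tau|^{1/2})\quad\text{in }L^1_{loc}.$$
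We have $-\tilde k\,\delta\alpha\,\delta\zeta\ge0$. Applying Lemma 2.1 in the variable $t$ and integrating in $x$, we get $\delta\alpha=O(|\tau|^{1/2})$ in $L^1_{loc}$. Together with the hypothesis, this proves the lemma. ■

**LEMMA 5.4** *Let $K\times I$, with $K$ an open cube and $I$ an open interval, have a neighbourhood of its closure in $O$ on which $0<\alpha_*<1$, $\tilde k>0$, and $\alpha$ has bounded variation in $x$. Then, for a.e. $t\in I$, the set $\{x\in K:\zeta(x,t)=0\}$ has either zero or full measure.*

**Proof:** *Step 1. A family of simple junctions.* Outside a null set, $\alpha$ equals $0$, $\alpha_*$ or $1$ according as $\zeta$ is positive, zero or negative. Hence differences of $\operatorname{sign}\zeta$ are bounded by a constant times the corresponding differences of $\alpha$. By Lemma 5.3,
$$\delta(\operatorname{sign}\zeta)=O(\rho)\quad\text{in }L^1(K\times I). \tag{11}$$
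Moreover, on almost every line parallel to a spatial axis, $\operatorname{sign}\zeta$ agrees a.e. with a step function having finitely many jumps (see Ambrosio et al., 2000, Section 3.11).

Suppose that the conclusion fails. Then, for some axis, say the $x_1$-axis, a set of lines of positive measure carries a jump between $0$ and $\pm1$. We label these lines by $\pi:=(x_2,\dots,x_d,t)$.

From now on we use only (6), (7), (11) and the boundedness of $Lv$. We may thus reflect $x_1$ and change the sign of $(\zeta,v)$. Considering intervals with rational endpoints, we find an open interval $A$, a set $G$ of positive measure and a measurable function $\gamma:G\to A$ such that, for $\pi\in G$ and $x_1\in A$,
$$\zeta(x_1,\pi)=0\ \text{ if }x_1\le\gamma(\pi),\qquad\zeta(x_1,\pi)>0\ \text{ for a.e. }x_1>\gamma(\pi). \tag{12}$$
For $\pi,\pi'\in G$ we have
$$|\gamma(\pi)-\gamma(\pi')|=\int_A|\operatorname{sign}\zeta(x_1,\pi)-\operatorname{sign}\zeta(x_1,\pi')|\,dx_1 .$$
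Let $Q'_\rho$ denote the parabolic cylinders in the variable $\pi$, and define
$$o_j(\pi):=\frac{2^j}{|Q'_{2^{-j}}|}\int_{G\cap Q'_{2^{-j}}(\pi)}|\gamma(\pi')-\gamma(\pi)|\,d\pi' .$$
By (11), $\int_Go_j\le C$ for all large $j$.

*Step 2. Choice of a point and of scales.* By Fatou's lemma, there is a density point $\pi_0\in G$ at which the Cesàro means of the numbers $o_j:=o_j(\pi_0)$ have a finite lower limit. Let $X^*:=(\gamma(\pi_0),\pi_0)$, and let $E_j$ be the integral of $\zeta^2$ over $Q_{2^{-j}}(X^*)$.

By (12), $\zeta$ does not vanish identically near $X^*$. Lemma 5.1 i) therefore gives $E_j\ge c\,2^{-j(d+10)}$ for $j\ge j_0$. Thus the nonnegative numbers $l_j:=\log(E_{j-1}/E_j)$, $j>j_0$, have bounded Cesàro means. It follows that the numbers
$$W_j:=\sum_{j_0<i\le j}2^{i-j}(o_i+l_i)$$
have Cesàro means with a finite lower limit. Choose $j_n\to\infty$ such that $W_{j_n}$ is bounded. For every fixed $i\ge0$, the sequences $o_{j_n-i}$ and $E_{j_n-i}/E_{j_n}$ are then bounded.

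*Step 3. Blow-up.* Move $X^*$ to the origin, set $\rho_n:=2^{-j_n}$ and $S_n^2:=\rho_n^{-d-2}E_{j_n}$, and define
$$\zeta_n(x,t):=\frac{\zeta(\rho_nx,\rho_n^2t)}{S_n},\qquad v_n(x,t):=\frac{\rho_n^2\,v(\rho_nx,\rho_n^2t)}{S_n}.$$
Then $\int_{Q_1}\zeta_n^2=1$, and $\zeta_n$ is bounded in $L^2$ on every bounded set. The pair $(\zeta_n,v_n)$ satisfies (7) with $M=O(\rho_n^2)$. The function $Lv_n$ is the rescaled function $Lv$ multiplied by $\rho_n^4/S_n$. This factor is bounded, by Step 2, and we may suppose that it tends to some $\ell\ge0$.

By (8) with $\theta=0$, $v_n$ is bounded in $L^2$ on bounded sets. The interior estimates, applied first to $v_n$ and then to $\zeta_n$, show that a subsequence converges locally uniformly on $\mathbf R^{d+1}$. The limit $(\bar\zeta,\bar v)$ belongs to $\mathcal W\times\mathcal W$ and satisfies
$$L^*\bar\zeta=\bar v,\qquad\int_{Q_1}\bar\zeta^2=1 .$$
Also, $Lv_n\to L\bar v$ weakly star in $L^\infty$ on bounded sets.

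Let $G_n$ and $\gamma_n$ be the rescaled versions of $G$ and $\gamma$. Since $\pi_0$ is a density point, we may suppose that $1_{G_n}\to1$ almost everywhere. The rescaled intervals $A$ exhaust $\mathbf R$. On their products with $G_n$ we have $\zeta_n\ge0$ and $Lv_n\le0$ a.e., by (12) and (6). Hence
$$\bar\zeta\ge0,\qquad L\bar v\le0,\qquad L\bar v\le-\ell\theta\ \text{ on }\{\bar\zeta>0\}.$$

By Step 2, $1_{G_n}\gamma_n$ is bounded in $L^1$ on bounded sets. Fatou's lemma gives $\liminf|\gamma_n(\pi)|<\infty$ for a.e. $\pi$, so that $\bar\zeta(\cdot,\pi)$ vanishes on a half-line. Consequently, for a.e. $t$, the zero set of $\bar\zeta(\cdot,t)$ has positive measure in $\mathbf R^d$.

*Step 4. Contradiction.* Suppose first that $\ell>0$. By Lemma 5.1 ii), almost every zero of $\bar\zeta$ is an interior point of $\{\bar\zeta=0\}$. Thus almost every time slice contains such an interior point, and Lemma 5.2 gives $\bar\zeta\equiv0$.

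Suppose now that $\ell=0$. Then $L\bar v=0$, so $\bar v$ is analytic in $x$. It vanishes a.e. on $\{\bar\zeta=0\}$, hence identically. Then $L^*\bar\zeta=0$, so $\bar\zeta$ is analytic in $x$, and again $\bar\zeta\equiv0$.

Both cases contradict $\int_{Q_1}\bar\zeta^2=1$. ■

Define the *chattering zone* $\mathcal C$ as the set of points of $O$ near which $\alpha$ has a continuous representative with values in $(0,1)$. By (3) and (5),
$$\mathcal C=\operatorname{int}\{\zeta=0\}\cap\{0<\alpha_*<1\}.$$
A point $X_1=(\bar x,\bar t)\in O\setminus\mathcal C$ is a *lateral junction point* if $\bar x$ lies in the closure of the slice $\{x:(x,\bar t)\in\mathcal C\}$. The restriction of $\alpha$ to $\mathcal C$ has the limit $\alpha_*(X_1)$ at such a point. The junction is *strict* if this limit is neither 0 nor 1.

**THEOREM 5.1** *Let $r$ be extremal, and let $X_0$ be a two-phase point satisfying (Z). Then the following statements hold in a neighbourhood $O$ of $X_0$.*

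*i) The chattering set differs from the open set $\mathcal C$ by a null set, and $y,z,\alpha$ are $C^\infty$ on $\mathcal C$.*

*ii) Every neighbourhood of a strict lateral junction point contains a nonempty open set on which $\alpha=0$, and one on which $\alpha=1$.*

*iii) There is no neighbourhood of a strict lateral junction point on which $\alpha$ has bounded variation in $x$.*

**Proof:** Almost every point $X$ of the chattering set is a density point of $\{\zeta=0\}$ and satisfies $\alpha_*(X)=\alpha(X)\in(0,1)$. Then (6) holds near $X$, and Lemma 5.1 ii) shows that $X\in\mathcal C$. On $\mathcal C$ we have $z=s$ and $V(X,y)=0$, with $V_y>0$. Hence $z$ and $y$ are smooth there, and so is $\alpha$, by (2). This proves i).

Let $X_1=(\bar x,\bar t)$ be a strict lateral junction point. Then (6) holds near $X_1$, and $X_1$ is not an interior point of $\{\zeta=0\}$. On the other hand, there are interior points $(x_0,\bar t)$ of this set with $x_0$ arbitrarily close to $\bar x$.

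If $\zeta\ge0$ near $X_1$, then $Lv\le0$ there, and Lemma 5.2 shows that $\zeta$ vanishes near $X_1$. This is impossible. The case $\zeta\le0$ is symmetric. Thus $\zeta$ takes both signs in every neighbourhood of $X_1$, and ii) follows from (3).

Finally, $\zeta_t(X_1)=0$ by continuity, so $\tilde k>0$ near $X_1$. If $\alpha$ had bounded variation in $x$ near $X_1$, Lemma 5.4 would apply on a small neighbourhood $K\times I$ of $X_1$. For all $t$ near $\bar t$, the zero set of $\zeta(\cdot,t)$ in $K$ has positive measure. It would then have full measure for almost all these $t$, and $\zeta$ would vanish near $X_1$. This contradiction proves iii). ■

## 6. Examples and discrete approximations

In both examples $q=0$, so that $\lambda_0=1$. The set $U$ has two points, every zero of $\Phi$ is a two-phase point, and $\alpha$ and $\mathcal C$ are defined on all of $Q$.

**Example 1 (Tracking).** Let $U=\{-1,1\}$, $y^0=0$, and
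$$f=u,\qquad g_0=\tfrac12(y-c)^2+\varepsilon uy,$$
with constants $c,\varepsilon$. Here $\varphi=2(z+\varepsilon y)$ and $\kappa=4\varepsilon$.

For $\varepsilon<0$, every optimal relaxed control is classical. For $\varepsilon>0$, the optimal weight has locally bounded variation in $x$. Chattering can occur in this case: for $c=0$, the state equation shows that $J_0\ge\frac12\int y^2$, so the optimal weight is $\alpha\equiv1/2$.

Now let $\varepsilon=0$. The optimal state, and hence $\alpha$, is unique by strict convexity. Condition (Z) holds, with $\zeta=z$, $v=y-c$ and $Lv=2\alpha-1$ on all of $Q$. Comparison with the control $\alpha\equiv1/2$, whose state is zero, gives $\|y-c\|_2\le C|c|$. Hence $\|z\|_2\le C|c|$. By Lemma 5.1 i), $\mathcal C\neq\emptyset$ for small $|c|$. On $\mathcal C$ we have $y=c$ and $\alpha=1/2$.

Suppose also that $c\ne0$. Choose $\bar t$ such that the slice of $\mathcal C$ is nonempty and $y(\cdot,\bar t)\in H_0^1(\Omega)$. This slice is not all of $\Omega$, so it has a boundary point in $\Omega$, which gives a strict lateral junction point. Thus, *for every small $c\ne0$, the problem with $\varepsilon=0$ has no classical solution, and its optimal weight has infinite variation in $x$.*

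**Example 2 (Harvesting).** Let $U=\{0,\bar u\}$, $y^0\ge0$, $y^0\not\equiv0$, and
$$f=\mu y(1-y)-uy,\qquad g_0=(c-y)u,$$
where $\bar u>\mu/2>0$ and $c$ is the unit cost of the effort $u$. The states are positive and uniformly bounded, and we truncate $f$ outside their range. Here $\varphi=\bar u\,(c-y(1+z))$, so that $\kappa=\bar u^2c$ on the switching surface.

For $c<0$ the optimal effort is bang-bang. For $c>0$ it has locally bounded variation in $x$. For $c=0$, condition (Z) holds with $s=-1$ and $\partial_y^2h_0=2\mu$ on the switching surface. On $\mathcal C$ we then have $z=-1$, $y=1/2$ and $\alpha=\mu/(2\bar u)\in(0,1)$. Since $z(\cdot,t)\in H_0^1(\Omega)$ for a.e. $t$, the argument of Example 1 shows that the optimal effort is either bang-bang or of infinite variation in $x$.

Thus, whenever a singular zone is present at zero cost, a phenomenon of the kind found by Neubert (2003) occurs in the time-dependent problem, in every dimension. Any positive cost restores locally bounded variation in $x$.

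We finally consider sequences of controls converging weakly star to an extremal. This covers the discrete Gamkrelidze controls of Chryssoverghi et al. (1999), under the assumptions of their Theorem 5.1, and the simulating classical controls of their Theorem 6.1.

**COROLLARY 6.1** *Let $U=\{u_0,u_1\}$, and let $r^n\in R$, with weights $\alpha^n$, converge weakly star to an extremal $r$.*

*i) In the situation of Theorem 3.1 ii), $\alpha^n\to\alpha$ strongly in $L^1$ near $X_0$.*

*ii) In the situation of Theorem 5.1, the variation in $x$ of $\alpha^n$ tends to infinity on every neighbourhood of a strict lateral junction point.*

**Proof:** We have $\alpha^n\to\alpha$ weakly star in $L^\infty(Q)$. Where $\alpha\in\{0,1\}$, we have $|\alpha^n-\alpha|=(\alpha^n-\alpha)(1-2\alpha)$, which gives i). Statement ii) follows from Theorem 5.1 iii) and the lower semicontinuity of the variation. ■

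## 7. Final comments

The restriction to lateral junctions in Theorem 5.1 cannot be removed. The functions $\zeta=\frac12\max(t-t_0,0)^2$ and $v=-\max(t-t_0,0)$ solve the optimality system of Example 1 locally, with $\varepsilon=0$. Their chattering zone ends at the time $t_0$ with a single switching.

The results are interior ones, and Theorem 4.1 makes no claim about the regularity of the weight in time. We have not treated points where three or more control values compete, points where the coupling vanishes without vanishing on the whole nearby switching surface, or the case where the strict Kelley condition fails. The extension to the variable coefficient operators allowed by Chryssoverghi et al. (1999) is also left open.
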